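\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
{\large\bf Improving on the Ordered Sample at Every Rank\\ in a Small Area Model with Normal Errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Shrinkage predictors of ordered small area parameters are known to improve on the ordered observations after averaging over the ranks and over the random effects. We show that an improvement is possible without either average. For $m\ge2$ areas and independent normal errors with known variances, we construct an ordered predictor whose MSE is strictly smaller than that of the ordered observations at every rank and for every parameter vector. For unordered parameters this is impossible. If the error variances stay in a fixed range and the effects are iid with finite variance, the total risk falls from order $m$ to $O(m/\log m)$, which is the minimax order when the error variances are equal. For normal effects and equal error variances, the least total risk compatible with improvement at every rank has exact order $m/(\log m)^{3/2}$. In that model the requirement costs asymptotically nothing at fixed percentiles other than the median, but it rules out any first order gain at the extreme ranks. The inadmissibility of every order statistic extends to unknown smooth error densities with normal-type tails.

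\vspace{6pt}
\noindent{\it Key words and phrases:} Admissibility, Deconvolution, Limited translation, Order statistics, Restricted Bayes predictor, Shrinkage.
\end{quotation}

\section{Introduction}

We consider the area level model of Small Area Estimation (SAE),
\begin{equation}\label{model}
y_i=\theta_i+e_i,\qquad i=1,\ldots,m,\quad m\ge2,
\end{equation}
where the errors $e_i$ have mean zero and are independent of each other and of $\bth=(\theta_1,\ldots,\theta_m)$. The targets are the ordered parameters $\theta_{(1)}\le\cdots\le\theta_{(m)}$. For a predictor $d=(d_1,\ldots,d_m)$ of this vector, the MSE at rank $k$ and the total risk are
\[
R_k(\bth,d)=E_{\bth}(d_k-\theta_{(k)})^2,\qquad R(\bth,d)=\sum_{k=1}^mR_k(\bth,d),
\]
with $\bth$ held fixed. In the random effects model, $\theta_i=\mu+u_i$, where the $u_i$ are iid from a distribution $F$ with mean zero and variance $\sigma_u^2$. We then write $r_k(F,d)$ and $r(F,d)$ for the expectations of $R_k$ and $R$.

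The obvious predictor is the ordered sample $x=(x_1,\ldots,x_m)$, $x_k=y_{(k)}$. It is too dispersed, and $r(F,x)$ is of order $m$. For errors with a common variance $\sigma_e^2$, Malinovsky and Rinott (2010; henceforth MR) studied
\begin{equation}\label{MR}
\hth^{\,[2]}_{(k)}(\gamma)=\gamma y_{(k)}+(1-\gamma)\overline y .
\end{equation}
They proved that it reduces $r(F,\cdot)$ for a range of $\gamma$. For large $m$ they recommended $\gamma=\sqrt{\gamma^*}$, where $\gamma^*=\sigma_u^2/(\sigma_u^2+\sigma_e^2)$; see also Pfeffermann (2013, Section 6.7). Related shrinkage appears in Louis (1984) and Ghosh (1992). Bayesian predictors are studied by Shen and Louis (1998), Wright, Stern and Cressie (2003), and Dytso, Cardone and Poor (2019).

The guarantee of MR concerns a sum over all ranks, averaged over the effects. A user who reports the best area, the top ten, or a percentile of the population actually at hand needs a statement about $R_k(\bth,\cdot)$. Moreover, with normal errors and fixed $\gamma\in[0,1]$, the risk of \eqref{MR} remains of order $m$ unless $\gamma(u_i+e_i)$ has distribution $F$, which forces $F$ to be normal. We ask whether one predictor can beat $x$ at every rank and every $\bth$, and also have risk $o(m)$ for every $F$.

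For unordered parameters and normal errors the answer is no. There $y_i$ is admissible for $\theta_i$ even when the other observations are available, so every shrinkage rule loses in some coordinate for some $\bth$. The limited translation rules of Efron and Morris (1971) bound this loss but cannot remove it.

For ordered parameters and normal errors we show that the answer is yes. The construction has two steps. The first uses the fact that the distance between two nearly tied observations is almost ancillary once their labels are discarded. Replacing this distance by its mean is an approximate Rao--Blackwell step. After a small correction it improves on $y_{(k)}$ for all $\bth$, by a margin that is only polynomially small in $m$. The second step spends this margin on the error probability of a confidence interval for $\theta_{(k)}$. It then becomes safe to move a long way toward any proposed predictor, such as \eqref{MR}, as long as the interval certifies the move.

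The inadmissibility of $y_{(k)}$ is of independent interest. For $m=2$, minimaxity and admissibility in estimating the larger parameter were studied by Blumenthal and Cohen (1968a, b), and we claim no novelty for inadmissibility in that case. We know of no corresponding result for $m\ge3$. The usual argument that a non-smooth rule is not a limit of Bayes rules (Sacks (1963)) does not apply: one obtains $y_{(k)}$ as such a limit by sending $k-1$ randomly chosen parameters to $-\infty$ and $m-k$ to $+\infty$.

Several of our tools are borrowed. Logarithmic rates in normal deconvolution go back to Carroll and Hall (1988) and Fan (1991). For quantiles see Hall and Lahiri (2008). For the Wasserstein loss, which corresponds to our total loss, see Dedecker and Michel (2013) and Rigollet and Weed (2019). Thus the order $m/\log m$ is not new; the point is that it can be attained while improving on $x$ at every rank. Our confidence intervals are of the $F$-localization type of Ignatiadis and Wager (2022), and we bound their lengths with band-limited majorants in the manner of Beurling and Selberg (see Vaaler (1985)). Minimizing a Bayes risk under a frequentist constraint is the restricted Bayes problem of Hodges and Lehmann (1952); for recent work on unordered parameters see Koenker and Gu (2026).

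Section 2 defines the predictors. Section 3 states the main results, first for general errors, then for normal errors, and finally for normal errors and effects. Section 4 treats an unknown error variance. The proofs are in Section 5. We have not optimized constants, and we make no claim about the size of the gain for moderate $m$.

\section{Predictors}

To \emph{clip} a number to an interval means to replace it by the nearest point of that interval. A vector is \emph{ordered} if its coordinates are nondecreasing. Throughout, $\ell=1+\log m$ and $q_k=(k-\frac12)/m$.

\subsection{Adjusting near ties}

Let $\beta=m^{-b}$, where $b\ge1$ is the constant of Theorem \ref{T1} below. For $1\le j<m$ put $\Delta_j=x_{j+1}-x_j$. Set $a_j=(\beta-\Delta_j)/2$ if the observations at distance less than $\beta$ from $(x_j+x_{j+1})/2$ are exactly $x_j$ and $x_{j+1}$, and $a_j=0$ otherwise. Let $a_0=a_m=0$ and $\Delta_0=\Delta_m=\infty$. Define
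\begin{equation}\label{tie}
\tx_k=x_k+\tfrac12(a_{k-1}-a_k)+\beta^{7/2}\big(e^{-\Delta_{k-1}}-e^{-\Delta_k}\big).
\end{equation}
The middle term is the Rao--Blackwell step. The last term takes care of parameters that are far from their neighbors.

Clearly $|\tx_k-x_k|\le\beta$. The vector $\tx$ is ordered. Indeed, $a_j\ge-\Delta_j/4$ and $a_{j\pm1}\le\Delta_j/2$, so that $\tx_{j+1}-\tx_j\ge(\frac14-2\beta^{7/2})\Delta_j\ge0$.

\subsection{Limited translation toward a proposal}

A \emph{proposal} is any ordered predictor $p$, for example \eqref{MR} with $\gamma\ge0$, or $E(\theta_{(k)}\mid{\bf y})$ under a working model. A \emph{band} is a pair of ordered statistics $L,U$ with
\[
x_k-\ell\le L_k\le U_k\le x_k+\ell .
\]
Both may use auxiliary data.

Call rank $k$ \emph{isolated} if $\min(\Delta_{k-1},\Delta_k)>2\ell$. For an isolated rank set $x_k^*=p_k^*=\tx_k$. For the other ranks let $x_k^*$ and $p_k^*$ be $\tx_k$ and $p_k$ clipped to $[L_k,U_k]$. The vectors $x^*$ and $p^*$ are ordered. Let $I_k=[I_k^-,I_k^+]$ be the segment joining $\tx_k$ to its reflection $2x_k^*-\tx_k$. Our predictor is
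\begin{equation}\label{pred}
\hth_k=p_k^*\ \text{ clipped to }\ \Big[\max_{j\le k}I_j^-,\ \min_{j\ge k}I_j^+\Big].
\end{equation}
The interval in \eqref{pred} contains $\tx_k$, so it is not empty. The vector $\hth$ is ordered, and $\hth_k\in I_k$. Moreover,
\begin{equation}\label{between}
\text{if $d$ is ordered and $d_j\in I_j$ for all $j$, then $\hth_k$ lies between $p_k^*$ and $d_k$,}
\end{equation}
because $d_k$ then belongs to the interval in \eqref{pred}. Taking $d=x^*$ shows that $\hth_k\in[L_k,U_k]$ at every rank that is not isolated.

\subsection{A band for normal errors}\label{band}

Suppose that
\begin{equation}\label{normal}
e_i\sim N(0,\sigma_i^2),\qquad \sigma_i\ \text{known},\qquad 0<\sigma_0\le\sigma_i\le1 .
\end{equation}
The upper bound only fixes the unit of measurement. Put
\[
T=\sqrt{(\log m)/8},\qquad \varepsilon=m^{-1/3},\qquad
\widehat f(t)=\frac1m\sum_{j=1}^m\exp({\rm i}ty_j+\sigma_j^2t^2/2),
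\]
and $\|f\|_T=\int_{-T}^T|f(t)|\,|t|^{-1}dt$. Let $\mathcal C$ be the convex set of distributions $P$ with finite mean whose characteristic function $f_P$ satisfies $\|f_P-\widehat f\|_T<\varepsilon$. Let $L_k$ and $U_k$ be the infimum and the supremum of the quantile $P^{-1}(q_k)$ over $\mathcal C$, clipped to $[x_k-\ell,x_k+\ell]$. They are measurable, since $\{P\in\mathcal C\}$ is an open set of data for each $P$.

If $\mathcal C$ is empty, or if $m$ is below a constant $m_0=m_0(\sigma_0)$ fixed in Section 5, we take $L=U=\tx$, so that $\hth=\tx$.

\section{Main results}

\subsection{General error distributions}

In this subsection the errors need not be identically distributed, and their distributions need not be known. We assume that they have mean zero and twice continuously differentiable densities $g_i$ such that, for a known $A\ge1$ and all $z$,
\begin{equation}\label{GA}
g_i(z)\ge A^{-1}e^{-Az^2},\qquad g_i(z)+|g_i'(z)|+|g_i''(z)|\le Ae^{-z^2/A}.
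\end{equation}
This covers \eqref{normal}, with $A$ depending only on $\sigma_0$, and also finite normal mixtures. Let $t_k=\min_{j\ne k}|\theta_{(j)}-\theta_{(k)}|$.

\begin{Theorem}\label{T1}
Assume \eqref{GA}. There is a constant $b=b(A)$ such that for all $m\ge2$, all $\bth\in\mathbb R^m$ and all $k$,
\[
R_k(\bth,\tx)\le R_k(\bth,x)-m^{-4b}e^{-t_k}.
\]
In particular, every order statistic $y_{(k)}$ is inadmissible for $\theta_{(k)}$.
\end{Theorem}

This gain is very small. The next result turns it into a large one wherever a short confidence interval is available.

\begin{Theorem}\label{T2}
Assume \eqref{GA}. There is a constant $B=B(A)$ with the following property. For any proposal and any band, if $P_{\bth}(\theta_{(k)}\notin[L_k,U_k])\le m^{-B}$, then
\[
R_k(\bth,\hth)\le R_k(\bth,x)-\tfrac12m^{-4b}e^{-t_k}.
\]
\end{Theorem}

\subsection{Normal errors and general effects}

From here on $\hth$ uses the band of Section \ref{band}. Let $S^2=m^{-1}\sum_i(\theta_i-\overline\theta)^2$.

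\begin{Theorem}\label{T3}
Assume \eqref{normal}, and let the proposal be arbitrary.
\begin{enumerate}
\item For all $m\ge2$, all $\bth\in\mathbb R^m$ and all $k$, we have $R_k(\bth,\hth)<R_k(\bth,x)$.
\item For a constant $C=C(\sigma_0)$ and all $\bth$,
\[
R(\bth,\hth)\le C\Big(\frac m{\log m}+m^{4/5}S^{2/3}\Big).
\]
Hence $r(F,\hth)=O(m/\log m)$, uniformly over all $F$ with variance at most a given $V$.
\item Suppose $k/m\to q\in(0,1)$, and $F$ has a bounded density that is continuous and positive at $F^{-1}(q)$. Then $r_k(F,\hth)=O(1/\log m)$.
\item Let all $\sigma_i=1$ and fix $V>0$. There is $c>0$ such that, for large $m$, every predictor $d$ has $r(F,d)\ge c\,m/\log m$ for some $F$ with variance at most $V$.
\end{enumerate}
\end{Theorem}

By Part 1, $\hth$ improves on $x$ under every weighted sum of squared errors with nonnegative weights, not all zero, and under every joint distribution of $\bth$. This includes the model of Fay and Herriot (1979) with covariates and unequal sampling variances, and it includes dependent effects. Parts 2 and 4 show that, for equal error variances, this protection costs nothing in the minimax order of the total risk.

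\subsection{Normal errors and normal effects}

Now let all $\sigma_i=1$ and $F=N(0,\sigma_u^2)$, with $\sigma_u>0$ fixed. Here a good proposal is far more accurate than the minimax order. The empirical distribution of $m$ iid normal variables has expected squared Wasserstein distance $O(m^{-1}\log\log m)$ from their common law (Bobkov and Ledoux (2019)). Applying this to the $y_i$ and to the $\theta_i$ shows that the predictor $\hth^{\,[2]}(\sqrt{\gamma^*})$ of MR has total risk $O(\log\log m)$. We determine how much of this accuracy can be kept.

Call $d$ \emph{safe at rank $k$} if $R_k(\bth,d)\le R_k(\bth,x)$ for all $\bth$. Call a sequence \emph{negligible} if it is $O(m^{-j})$ for every $j$. The constants below depend only on $\sigma_u$.

\begin{Theorem}\label{T4}
In the normal model, for every proposal $p$:
\begin{enumerate}
\item $r(F,\hth)\le r(F,p)+C\,m/(\log m)^{3/2}$.
\item If $k/m\to q\in(0,1)$ and $q\ne\frac12$, then $r_k(F,\hth)$ exceeds $r_k(F,p)$ by at most a negligible amount.
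\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{T5}
In the normal model:
\begin{enumerate}
\item There is $c>0$ such that, for large $m$, every $d$ that is safe at all ranks has $r(F,d)\ge c\,m/(\log m)^{3/2}$.
\item If $\min(k,m+1-k)=m^{o(1)}$ and $d$ is safe at rank $k$, then $r_k(F,d)/r_k(F,x)\to1$.
\end{enumerate}
\end{Theorem}

Thus the restricted Bayes risk has exact order $m/(\log m)^{3/2}$, and \eqref{pred} attains this order with the proposal $\hth^{\,[2]}(\sqrt{\gamma^*})$. At a quartile this predictor has MSE $O(1/m)$, while the MSE of $y_{(k)}$ tends to a positive constant. For the best area or the top ten, a first order gain under the model must be paid for at some other $\bth$.

If protection is required only for the total risk, the price disappears. Let $\hth^{\,\circ}=p^*$ if $\sum(U_k-L_k)^2\le\sum(\tx_k-x_k^*)^2$, with both sums over the ranks that are not isolated. Otherwise let $\hth^{\,\circ}=\hth$.

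\begin{Corollary}\label{C1}
Under \eqref{normal}, $R(\bth,\hth^{\,\circ})<R(\bth,x)$ for every proposal $p$ and all $\bth$. In the normal model, $r(F,\hth^{\,\circ})$ exceeds $r(F,p)$ by at most a negligible amount. This applies in particular when $p$ is the best predictor $E(\theta_{(k)}\mid{\bf y})$.
\end{Corollary}

\section{Unknown variances}

The variance $\sigma_u^2$ enters only through the proposal, where any estimate of it may be used. Suppose now that $y_i$ is the mean of $n\ge2$ observations in area $i$, with iid normal errors. Assume that the variance $\sigma^2$ of $e_i$ is unknown but lies in a known range $[\sigma_0^2,1]$. Estimate it by
\[
\widehat\sigma^2=\min\Big\{1,\ \frac1{mn(n-1)}\sum_{i,j}(y_{ij}-y_i)^2\Big\},
\]
and use $\widehat\sigma^2$ in place of each $\sigma_j^2$ in $\widehat f$.

\begin{Corollary}\label{C2}
In this setting Parts 1--3 of Theorem \ref{T3} remain valid.
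\end{Corollary}

\section{Appendix: Proofs}

We relabel the areas so that $\theta_k=\theta_{(k)}$, and we take $\mu=0$. Let $M=\max_i|e_i|$. Sorting does not increase $\ell_p$ distances, so $|x_k-\theta_k|\le M$. Therefore
\begin{equation}\label{basic}
\min(\Delta_{k-1},\Delta_k)\ge t_k-2M,\qquad |\hth_k-\theta_k|\le\ell+M .
\end{equation}
By \eqref{GA}, $Ee^{\lambda M}\le C_\lambda m$ for each $\lambda$. The letters $c,C$ denote positive constants that do not depend on $m$, $k$, $\bth$ or $\beta$. Since $m\ge2$, any such constant is bounded by a fixed power of $m$.

\medskip
\noindent{\bf Proof of Theorem \ref{T1}.}
Write $t=t_k$, $\alpha=\beta^{7/2}$ and $D=e^{-\Delta_{k-1}}-e^{-\Delta_k}$. By \eqref{basic}, $|D|\le\min(1,e^{2M-t})$. Put
\[
J^-=E\{(x_k+a_{k-1}-\theta_k)^2-(x_k-\theta_k)^2\},\qquad
J^+=E\{(x_k-a_k-\theta_k)^2-(x_k-\theta_k)^2\}.
\]
Expanding the square, and using convexity and $|a_j|\le\beta/2$, we get
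\begin{equation}\label{split}
R_k(\bth,\tx)-R_k(\bth,x)\le\tfrac12(J^-+J^+)+2\alpha E\{D(x_k-\theta_k)\}+Cm\,\alpha(\alpha+\beta)e^{-t}.
\end{equation}

\emph{Step 1: the term in $D$.} Let $Y^-=\max_{j<k}y_j$ and $Y^+=\min_{j>k}y_j$, with the values $-\infty$ and $+\infty$ for empty index sets. Let $D_0=\exp(Y^--y_k)-\exp(y_k-Y^+)$. By independence,
\[
E(D_0e_k)=E\exp(Y^--\theta_k)\,E\{e_k\exp(-e_k)\}-E\exp(\theta_k-Y^+)\,E\{e_k\exp(e_k)\}.
\]
Since $Ee_k=0$, the lower bound in \eqref{GA} gives $E\{e_k\exp(e_k)\}=E\{e_k(\exp(e_k)-1)\}\ge c$. Likewise $E\{e_k\exp(-e_k)\}\le-c$. By Jensen's inequality, at least one of the other two expectations is at least $e^{-t}$. Hence $E(D_0e_k)\le-ce^{-t}$.

If $M<t/2$, then $x_k=y_k$ and $D=D_0$. In all cases both $|D(x_k-\theta_k)|$ and $|D_0e_k|$ are at most $Me^{2M-t}$. Also $E(Me^{2M};M\ge t/2)\le Cme^{-t^2/(8A)}$. So there is $H=K\sqrt{\log m}$, with $K$ depending only on $A$, such that
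\begin{equation}\label{push}
E\{D(x_k-\theta_k)\}\le
\begin{cases}-ce^{-t},&t>H,\\ Cme^{-t},&t\le H.\end{cases}
\end{equation}

\emph{Step 2: the terms $J^\pm$.} We treat $J^-$ for $k\ge2$. For $k=1$ it is zero, and $J^+$ is handled by changing signs.

Split the event in the definition of $a_{k-1}$ according to the pair $\{i,j\}$ of areas that occupy ranks $k-1$ and $k$. Put $v=(y_i+y_j)/2$ and $s=|y_i-y_j|/2$. The event is then $\{s<\beta,\ v\in O_{ij}\}$. Here $O_{ij}$ is the set of $v$ such that exactly $k-2$ of the other observations are at most $v-\beta$ and the rest are at least $v+\beta$. This set depends only on the other observations, which are independent of $(v,s)$. The density of $(v,s)$ on $s>0$ is
\[
g_{ij}(v,s)=2g_i(v+s-\theta_i)g_j(v-s-\theta_j)+2g_i(v-s-\theta_i)g_j(v+s-\theta_j).
\]
This expression is an even function of $s$. So for $0\le s\le1$, Taylor's formula and \eqref{GA} give
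\begin{equation}\label{even}
|g_{ij}(v,s)-g_{ij}(v,0)|\le Cs^2\exp\big[-\{(v-\theta_i)^2+(v-\theta_j)^2\}/(2A)\big].
\end{equation}

On the event, $x_k=v+s$ and $x_k+a_{k-1}=v+\beta/2$. Thus
\[
J^-=\sum_{i<j}E\int_{O_{ij}}\int_0^\beta\Big\{\frac{\beta^2}4-s^2+2(v-\theta_k)\Big(\frac\beta2-s\Big)\Big\}g_{ij}(v,s)\,ds\,dv .
\]
The expression in braces has integral $-\beta^3/12$ over $(0,\beta)$, whatever the value of $\theta_k$. Its absolute value is at most $\beta(1+|v-\theta_k|)$.

For $v\in O_{ij}$, consider the sample in which $y_i=y_j=v$. Its order statistics of ranks $k-1$ and $k$ both equal $v$. If $M'$ is its largest absolute error, then $|v-\theta_k|\le M'$ and $t\le2M'$. Therefore
\[
1+|v-\theta_k|\le e^{3M'-t}\le e^{-t}\exp\Big\{3|v-\theta_i|+3|v-\theta_j|+3\max_{l\ne i,j}|e_l|\Big\},
\]
where an empty maximum is zero. Replacing $g_{ij}(v,s)$ by $g_{ij}(v,0)$ and using \eqref{even}, we obtain
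\begin{equation}\label{kink}
J^-\le-\frac{\beta^3}{12}\rho+Cm^3\beta^4e^{-t},\qquad
\rho=\sum_{i<j}E\int_{O_{ij}}g_{ij}(v,0)\,dv\ge0 .
\end{equation}

\emph{Step 3: a lower bound for $\rho$.} Suppose $\theta_k-\theta_{k-1}\le H$. Put $\zeta=1/(4Am^2)$, and take $b$ large enough that $\beta\le\zeta/4$. We keep only the pair $\{k-1,k\}$ in $\rho$.

Choose $H'=C\sqrt{\log m}$ with $P(M>H')\le\frac14$. The densities are bounded by $A$, so the probability that some two observations are within $\zeta$ of each other is at most $\frac14$. Hence, with probability at least $\frac12$, the other $m-2$ observations have absolute errors at most $H'$ and are more than $\zeta$ apart.

On this event let $V^-$ and $V^+$ be the $(k-2)$th and the $(k-1)$th smallest of them, read as $-\infty$ and $+\infty$ when they do not exist. Then
\[
V^-\le\theta_k+H',\qquad V^+\ge\theta_k-H',\qquad V^+-V^-\ge\zeta .
\]
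So $(V^-,V^+)$ contains an interval of length $\zeta$ lying within $H'+1$ of $\theta_k$. The middle half of this interval belongs to $O_{k-1,k}$. By \eqref{GA},
\[
\rho\ge\frac{\zeta}{A^2}\exp\{-2A(H+H'+1)^2\}\ge m^{-C_1},
\]
where $C_1$ depends only on $A$.

\emph{Step 4: conclusion.} If $t>H$, then \eqref{split}, \eqref{push} and \eqref{kink} bound the risk difference by
\[
(-c\beta^{7/2}+Cm^3\beta^4)\,e^{-t}.
\]
If $t\le H$, Step 3 applies to at least one of $J^-$ and $J^+$. Since $e^{-t}\le1$, the difference is then at most
\[
(-\beta^3m^{-C_1}/24+Cm^3\beta^{7/2})\,e^{-t}.
\]
With $\beta=m^{-b}$ and $b=b(A)$ large, both bounds are at most $-\beta^4e^{-t}$ for all $m\ge2$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T2}.}
If rank $k$ is isolated, then $\hth_k=\tx_k$. If it is not isolated and $\theta_k\in[L_k,U_k]$, then $x_k^*$ lies between $\tx_k$ and $\theta_k$. Since $\hth_k\in I_k$,
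\[
|\hth_k-\theta_k|\le|\hth_k-x_k^*|+|x_k^*-\theta_k|\le|\tx_k-x_k^*|+|x_k^*-\theta_k|=|\tx_k-\theta_k| .
\]
In the remaining case the event $N=\{\theta_k\notin[L_k,U_k]\}$ occurs, and $t_k\le2\ell+2M$ by \eqref{basic}. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{fail}
R_k(\bth,\hth)-R_k(\bth,\tx)\le E\{(\ell+M)^2e^{2\ell+2M-t_k};N\}\le Cm^4e^{-t_k}P(N)^{1/2}.
\end{equation}
For $B$ large this is at most half the gain in Theorem \ref{T1}. \qed

\medskip
The remaining proofs rest on two lemmas about the band of Section \ref{band}. Let $F_m$ be the empirical distribution of $\theta_1,\ldots,\theta_m$, let $h=1/T$, and let
\[
\cE=\{F_m\in\mathcal C,\ M\le\ell/2\}.
\]

\begin{Lemma}\label{L1}
Under \eqref{normal}, $P_{\bth}(\cE^c)$ is negligible, uniformly in $\bth$ and in the $\sigma_i$.
\end{Lemma}

\noindent{\bf Proof.}
The difference $\widehat f(t)-f_{F_m}(t)$ is the average of the independent centered variables
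\[
\exp({\rm i}t\theta_j)\{\exp({\rm i}te_j+\sigma_j^2t^2/2)-1\}.
\]
For $|t|\le T$ their moduli are at most $m^{1/16}|t|(|e_j|+T)$. By the Marcinkiewicz--Zygmund and Minkowski inequalities, for every $\nu\ge2$,
\[
\big(E\|\widehat f-f_{F_m}\|_T^\nu\big)^{1/\nu}\le C_\nu(1+T)^2m^{-7/16}.
\]
Since $7/16>1/3$, Markov's inequality shows that $P(F_m\notin\mathcal C)$ is negligible. Finally, $P(M>\ell/2)\le2me^{-\ell^2/8}$. \qed

\medskip
We fix $m_0$ so that $P(\cE^c)\le m^{-B}$ and $h\le1$ for $m\ge m_0$. For $m<m_0$ we have $\hth=\hth^{\,\circ}=\tx$, and the upper bounds follow from Theorem \ref{T1} and $R(\bth,x)\le m$. So let $m\ge m_0$.

On $\cE$ we have $\theta_k=F_m^{-1}(q_k)\in[L_k,U_k]$ for all $k$. By \eqref{basic} and the Cauchy--Schwarz inequality, an event of negligible probability makes a negligible contribution to the risk of $\hth$.

\begin{Lemma}\label{L2}
For $r\ge h$ and a large enough absolute constant $C$, put
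\[
\eta_r(v)=C\varepsilon+C\int\frac{h^4}{(r+|u-v|)^4}\,dF_m(u).
\]
The following statements hold on $\cE$, for all $k$, $v$ and $r\ge h$.
\begin{enumerate}
\item If $L_k<v$, then $q_k\le F_m(-\infty,v+2r]+\eta_r(v)$. If $U_k>v$, then $1-q_k\le F_m[v-2r,\infty)+\eta_r(v)$.
\item Suppose $F$ has a bounded density, and the distribution functions of $F_m$ and $F$ differ by at most $\varepsilon$. Let $\xi=F^{-1}(q_k)$. If $F$ gives each of $(\xi-r,\xi)$ and $(\xi,\xi+r)$ mass greater than $C_F(h^4/r^3+\varepsilon)$, then $[L_k,U_k]\subset[\xi-3r,\xi+3r]$. Here $C_F$ depends only on the bound on the density.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.}
Write ${\rm sinc}\,u=(\sin u)/u$. Let $\kappa$ be the probability density proportional to ${\rm sinc}^6(u/6)$, and let
\[
\Lambda(u)=\int_u^\infty\kappa,\qquad \chi(u)={\rm sinc}^4(u/4)+{\rm sinc}^4((u+1)/4).
\]
The Fourier transforms of $\kappa$ and $\chi$ vanish outside $[-1,1]$. For $u\ge0$ we have $1-\Lambda(-u)=\Lambda(u)\le C(1+u)^{-4}$. The function $\chi$ lies between two positive multiples of $(1+|u|)^{-4}$. So for a large absolute constant $C_2$, the function
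\[
\Psi(u)=\Lambda\big((u-r)/h\big)+C_2(h/r)^4\chi(u/r)
\]
satisfies
\begin{equation}\label{major}
1_{\{u\le0\}}\le\Psi(u)\le1_{\{u\le2r\}}+Ch^4(r+|u|)^{-4}.
\end{equation}

Since $r\ge h$, we have $\int|\Psi'|\le C$, and the Fourier transform of $\Psi'$ vanishes outside $[-T,T]$. For $P\in\mathcal C$, Fourier inversion therefore gives, on $\cE$,
\[
\Big|\int\Psi(u-v)\,d(P-F_m)(u)\Big|\le C\|f_P-f_{F_m}\|_T\le2C\varepsilon .
\]
On $\cE$, clipping can only shorten the band. So if $L_k<v$, some $P\in\mathcal C$ has $P(-\infty,v]\ge q_k$, and \eqref{major} gives the first claim of Part 1. The second claim follows in the same way with $\Psi(v-u)$.

For Part 2, the integrand in $\eta_r$ has total variation at most 2 and Lebesgue integral $2h^4/(3r^3)$. Integration by parts gives $\eta_r(v)+\varepsilon\le C_F(h^4/r^3+\varepsilon)$. Now apply Part 1 with $v=\xi-3r$ and with $v=\xi+3r$. \qed

\medskip
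\noindent{\bf Proof of Theorem \ref{T3}, Parts 1--3.}
Part 1 follows from Theorem \ref{T2} and Lemma \ref{L1}.

For Part 2 we work on $\cE$. Put $Q=(S^2/\varepsilon)^{1/3}$. For $r\ge h$, let $n(r)$ be the number of ranks with $|\theta_k-\overline\theta|\le Q$ and $\theta_k-L_k>3r$. For such a rank and every $v\in(\theta_k-3r,\theta_k-2r)$, Lemma \ref{L2} gives
\[
mF_m(-\infty,v+2r]+1\le k\le mF_m(-\infty,v+2r]+\tfrac12+m\eta_r(v).
\]
For a given $v$, at most $2m\eta_r(v)$ integers $k$ satisfy these inequalities. All the relevant $v$ lie in an interval of length $2Q+r$. Integrating over that interval and dividing by $r$ yields
\[
n(r)\le Cm\{(h/r)^4+\varepsilon(1+Q/r)\}.
\]
Since $\theta_k-L_k\le2\ell$, the ranks with $|\theta_k-\overline\theta|\le Q$ contribute at most $9mh^2+18\int_h^\ell r\,n(r)\,dr$ to $\sum_k(\theta_k-L_k)^2$. By Chebyshev's inequality there are at most $m\varepsilon Q$ other ranks. The same argument applies to $U_k-\theta_k$. As $\varepsilon Q=m^{-2/9}S^{2/3}$, we obtain
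\begin{equation}\label{width}
\sum_k(U_k-L_k)^2\le Cm\{h^2+\varepsilon(1+Q)\ell^2\}\le C\Big(\frac m{\log m}+m^{4/5}S^{2/3}\Big).
\end{equation}
This bounds the loss at the ranks that are not isolated.

Suppose there are $n_0$ isolated ranks. Their observations are more than 2 apart, so
\[
c(n_0-1)^3\le\sum_i(y_i-\overline\theta)^2\le2m(S^2+\ell^2).
\]
Each of them has loss at most $(\ell+1)^2$. Their total loss is thus also bounded by the right-hand side of \eqref{width}. This proves the bound on $R$. The bound on $r$ follows from $ES^{2/3}\le\sigma_u^{2/3}$.

For Part 3, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality shows that the distribution functions of $F_m$ and $F$ differ by at most $\varepsilon$, except with negligible probability. On this event and $\cE$, we have $\Delta_k\le\ell+o(1)$, so rank $k$ is not isolated. Take $r=Kh$ with $K$ a large constant. The two intervals in Part 2 of Lemma \ref{L2} have mass at least $cKh$, which exceeds $C_F(h/K^3+\varepsilon)$ for large $m$. Hence $|\hth_k-\theta_k|\le6Kh$. \qed

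\medskip
Part 4 is proved below, together with Theorem \ref{T5}. In the normal model we write $\sigma_y=(1+\sigma_u^2)^{1/2}$ and $z_k=\Phi^{-1}(q_k)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density.

\medskip
\noindent{\bf Proof of Theorem \ref{T4}.}
We may assume that $m$ is large. Let $\cE'$ be the part of $\cE$ on which $\max_i|y_i|\le\ell$ and the empirical distribution functions of the $\theta_i$ and of the $y_i$ are within $\varepsilon$ of their expectations. By the DKW inequality, its complement has negligible probability. We work on $\cE'$, where no rank is isolated.

Call rank $k$ \emph{inner} if $\min(q_k,1-q_k)\ge h^{7/2}$. Since $\varepsilon h^{-7/2}=o(h)$, we have uniformly over the inner ranks
\begin{equation}\label{quant}
\theta_k=\sigma_uz_k+o(h),\qquad \tx_k=\sigma_yz_k+o(h).
\end{equation}

Take an inner rank with $|z_k|\ge Kh$, and put $r=(\sigma_y-\sigma_u)|z_k|/10$. The two intervals in Part 2 of Lemma \ref{L2} have mass at least $cr$ if $|z_k|\le1$, and at least $ch^{7/2}$ if $|z_k|>1$. So for a large constant $K$ the lemma applies, and
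\begin{equation}\label{short}
[L_k,U_k]\subset[\sigma_uz_k-3r,\ \sigma_uz_k+3r].
\end{equation}
If $z_k>0$, then $\tx_k=\sigma_uz_k+10r+o(h)$. Hence $x_k^*=U_k$ and
\[
2x_k^*-\tx_k\le\sigma_uz_k-4r+o(h)<\theta_k .
\]
The case $z_k<0$ is symmetric. In both cases $I_k$ contains the segment joining $\tx_k$ to $\theta_k$.

We now choose $d$ in \eqref{between}. Let $w_k$ be $\tx_k$ clipped to $[-2\sigma_yKh,\,2\sigma_yKh]$. For inner ranks let $d_k$ be the median of $\theta_k$, $\tx_k$ and $w_k$. For the other ranks let $d_k=\tx_k$. At an inner rank, $d_k$ lies between $\theta_k$ and $\tx_k$. By \eqref{quant}, it equals $\tx_k$ if $|z_k|<Kh$, and it equals $\theta_k$ if $|\theta_k|\ge2\sigma_yKh$. Thus $d_k\in I_k$ for all $k$.

The vector $d$ is ordered. On the inner ranks it is a median of three ordered vectors. At the largest inner rank $d_k=\theta_k\le\tx_k$, and at the smallest $d_k=\theta_k\ge\tx_k$. Clipping $p_k$ to an interval that contains $\theta_k$ does not increase its error. So \eqref{between} gives
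\begin{equation}\label{oracle}
(\hth_k-\theta_k)^2\le(p_k-\theta_k)^2+(d_k-\theta_k)^2 .
\end{equation}
For the ranks of Part 2 we have $d_k=\theta_k$ when $m$ is large, and Part 2 follows.

For Part 1, at most $Cmh$ inner ranks have $d_k\ne\theta_k$, and these have $|d_k-\theta_k|\le Ch$. They contribute at most $Cmh^3$ to $\sum_k(d_k-\theta_k)^2$. At most $Cmh^{7/2}$ ranks are not inner. By H\"older's inequality they contribute at most
\[
(Cmh^{7/2})^{6/7}\Big(\sum_k|\tx_k-\theta_k|^{14}\Big)^{1/7}\le Cm^{6/7}h^3\Big(m+\sum_i|e_i|^{14}\Big)^{1/7}.
\]
The expectation of this is at most $Cmh^3$. Summing \eqref{oracle} completes the proof. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T5}, Part 1, and Theorem \ref{T3}, Part 4.}
Let $\delta=\pi(\gamma^*/\log m)^{1/2}$. Let $F_v$ be the distribution on the lattice $v+\delta\mathbb Z$ with masses proportional to $\varphi(u/\sigma_u)$. Write $E_v$ for expectation when the parameters are iid from $F_v$.

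For any normal density $\psi$ with variance at least $\gamma^*$, the Poisson summation formula gives
\[
\delta\sum_{u\in v+\delta\mathbb Z}\psi(u)=1+O(e^{-2\pi^2\gamma^*/\delta^2})=1+O(m^{-2}),
\]
uniformly in $v$ and in the mean of $\psi$. The ratio of the densities of one observation $y$ under $F_v$ and under $F$ is a quotient of two such sums, one for the posterior $N(\gamma^*y,\gamma^*)$ and one for $F$. So the likelihood ratio of the whole sample is $1+O(1/m)$, uniformly in the data.

Take a rank with $\delta/8\le\sigma_y|z_k|\le\delta/4$, and let $v=\sigma_yz_k$. By the midpoint rule,
\[
F_v(-\infty,v)=\Phi\Big(\frac{v-\delta/2}{\sigma_u}\Big)+O(\delta^2),\qquad
F_v(-\infty,v]=\Phi\Big(\frac{v+\delta/2}{\sigma_u}\Big)+O(\delta^2).
\]
Since $|v-\sigma_uz_k|\le\delta/4$, the first is at most $q_k-c\delta$ and the second is at least $q_k+c\delta$. By Hoeffding's inequality, under $F_v$ we have $\theta_k=v$ except with negligible probability. Hence $E_v(\theta_k-v)^2=O(1/m)$.

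Under $F$, the standard bound for central normal order statistics gives
\[
E(x_k-v)^2=O(1/m),\qquad E(\theta_k-\sigma_uz_k)^2=O(1/m).
\]
By the likelihood ratio bound, $E_v(x_k-v)^2=O(1/m)$ as well. If $d$ is safe at rank $k$, it follows that
\[
E_v(d_k-\theta_k)^2\le E_v(x_k-\theta_k)^2=O(1/m).
\]
So $E_v(d_k-v)^2=O(1/m)$, and therefore $E(d_k-v)^2=O(1/m)$. By the triangle inequality,
\[
r_k(F,d)^{1/2}\ge(\sigma_y-\sigma_u)|z_k|-O(m^{-1/2})\ge c\delta .
\]
These estimates are uniform over the chosen ranks, and there are at least $cm\delta$ of them. Thus $r(F,d)\ge cm\delta^3$, which is Part 1 of Theorem \ref{T5}.

For Part 4 of Theorem \ref{T3}, take $\sigma_u^2=V/2$ and $v=0$. For large $m$, both $F$ and $F_0$ have mean zero and variance at most $V$. Let $W$ be the quadratic Wasserstein distance, and let $P_d$ be the empirical distribution of $d_1,\ldots,d_m$. The total loss is at least $mW^2(P_d,F_m)$. Under $F_0$ the distribution $F_m$ is supported on $\delta\mathbb Z$, so $W(F_m,F)\ge c\delta$. Using the triangle inequality twice, with the likelihood ratio bound in between, we get
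\[
c\delta^2\le\frac{2r(F_0,d)}m+2E_0W^2(P_d,F)\le\frac Cm\{r(F_0,d)+r(F,d)\}+C\,EW^2(F_m,F).
\]
The last term is $O(m^{-1}\log\log m)=o(\delta^2)$, and the claim follows. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T5}, Part 2.}
We hide a few large parameters in the sample, as in sparse mixture detection (Donoho and Jin (2004)). By symmetry we may assume $j=m+1-k=m^{o(1)}$. Put $\lambda=(2\log m)^{1/2}$. Under $F$ we have $x_k/\lambda\to\sigma_y$ and $\theta_k/\lambda\to\sigma_u$ in mean square. Hence $r_k(F,x)\sim(\sigma_y-\sigma_u)^2\lambda^2$.

Fix $\omega>0$ so small that $(1-\omega-\sqrt\omega)\sigma_y>\sigma_u$. Let $u=(1-\omega)\sigma_y\lambda$ and $w=j(\log m)/m$. Let $F'$ be the mixture of $F$, with weight $1-w$, and a point mass at $u$, with weight $w$. The densities $f_0$ and $f_1$ of one observation under $F$ and $F'$ satisfy $f_1-f_0=w\{\varphi(\cdot-u)-f_0\}$. Bound $(\sqrt{f_1}-\sqrt{f_0})^2$ by $(f_1-f_0)^2/f_0$ for $|y|\le(1-\omega/2)\sigma_y\lambda$, and by $|f_1-f_0|$ elsewhere. This gives
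\[
m\int(\sqrt{f_1}-\sqrt{f_0})^2\le Cmw^2m^{(1-\omega/2)^2}+Cmw\,m^{-c\omega^2}\to0 .
\]
So the total variation distance between the two laws of the sample tends to zero.

Under $F'$, therefore, $x_k/\lambda\to\sigma_y$ in probability. Also $\theta_k=u$ with probability tending to one, since $mw/j\to\infty$ and $u/\lambda>\sigma_u$. Both $x_k/\lambda$ and $\theta_k/\lambda$ have bounded fourth moments. So the MSE of $x_k$ under $F'$ is $(1+o(1))(\omega\sigma_y\lambda)^2$, and that of a safe $d_k$ is no larger.

By Markov's inequality, $d_k\ge u-\sqrt\omega\,\sigma_y\lambda$ with probability at least $1-\omega-o(1)$ under $F'$, and hence also under $F$. Thus
\[
\liminf_{m\to\infty}\ r_k(F,d)/\lambda^2\ge(1-\omega)\{(1-\omega-\sqrt\omega)\sigma_y-\sigma_u\}^2 .
\]
Let $\omega\to0$. Since $r_k(F,d)\le r_k(F,x)$, the ratio tends to one. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{C1}.}
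Suppose that $\cE$ occurs and the rule selects $p^*$. Summing over the ranks that are not isolated,
\[
\sum(p_k^*-\theta_k)^2\le\sum(U_k-L_k)^2\le\sum(\tx_k-x_k^*)^2\le\sum(\tx_k-\theta_k)^2 .
\]
Together with the proof of Theorem \ref{T2}, this shows that on $\cE$ the total loss of $\hth^{\,\circ}$ is at most that of $\tx$. Off $\cE$, the excess at each rank is bounded as in \eqref{fail}, with $N=\cE^c$. Theorem \ref{T1} now gives the first claim.

In the normal model, on $\cE'$ we have $S\le2\ell$, so $\sum(U_k-L_k)^2=O(m/\log m)$ by \eqref{width}. By \eqref{quant} and \eqref{short}, $\sum(\tx_k-x_k^*)^2\ge cm$. So for large $m$ we have $\hth^{\,\circ}=p^*$ on $\cE'$, and its loss there is at most that of $p$. The complement of $\cE'$ contributes a negligible amount, because $|\hth^{\,\circ}_k-\theta_k|\le\ell+M$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{C2}.}
Theorems \ref{T1} and \ref{T2} do not require $\sigma$ to be known, so only Lemma \ref{L1} has to be checked. Replacing $\sigma^2$ by $\widehat\sigma^2$ changes $\widehat f$ by at most $m^{1/16}T^2|\widehat\sigma^2-\sigma^2|$ in the norm $\|\cdot\|_T$. Since $(E|\widehat\sigma^2-\sigma^2|^\nu)^{1/\nu}\le C_\nu m^{-1/2}$, the moment bound in the proof of Lemma \ref{L1} still holds. \qed

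\section*{References}
\begin{description}
\item Blumenthal, S. and Cohen, A. (1968a). Estimation of the larger translation parameter. {\it Ann. Math. Statist.} {\bf 39}, 502--516.
\item Blumenthal, S. and Cohen, A. (1968b). Estimation of the larger of two normal means. {\it J. Amer. Statist. Assoc.} {\bf 63}, 861--876.
\item Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. {\it Mem. Amer. Math. Soc.} {\bf 261}, no.~1259.
\item Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. {\it J. Amer. Statist. Assoc.} {\bf 83}, 1184--1186.
\item Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. {\it J. Multivariate Anal.} {\bf 122}, 278--291.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} {\bf 32}, 962--994.
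\item Dytso, A., Cardone, M. and Poor, H. V. (2019). Estimating noisy order statistics. arXiv:1901.06294.
\item Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. {\it J. Amer. Statist. Assoc.} {\bf 66}, 807--815.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\it Ann. Statist.} {\bf 19}, 1257--1272.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: An application of James--Stein procedures to census data. {\it J. Amer. Statist. Assoc.} {\bf 74}, 269--277.
\item Ghosh, M. (1992). Constrained Bayes estimation with applications. {\it J. Amer. Statist. Assoc.} {\bf 87}, 533--540.
\item Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. {\it Ann. Statist.} {\bf 36}, 2110--2134.
\item Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. {\it Ann. Math. Statist.} {\bf 23}, 396--407.
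\item Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. {\it J. Amer. Statist. Assoc.} {\bf 117}, 1149--1166.
\item Koenker, R. and Gu, J. (2026). Robustifying empirical Bayes. arXiv:2603.00704.
\item Louis, T. A. (1984). Estimating a population of parameter values using Bayes and empirical Bayes methods. {\it J. Amer. Statist. Assoc.} {\bf 79}, 393--398.
\item Malinovsky, Y. and Rinott, Y. (2010). Prediction of ordered random effects in a simple small area model. {\it Statist. Sinica} {\bf 20}, 697--714.
\item Pfeffermann, D. (2013). New important developments in small area estimation. {\it Statist. Sci.} {\bf 28}, 40--68.
\item Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. {\it Inf. Inference} {\bf 8}, 691--717.
\item Sacks, J. (1963). Generalized Bayes solutions in estimation problems. {\it Ann. Math. Statist.} {\bf 34}, 751--768.
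\item Shen, W. and Louis, T. A. (1998). Triple-goal estimates in two-stage hierarchical models. {\it J. Roy. Statist. Soc. B} {\bf 60}, 455--471.
\item Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. {\it Bull. Amer. Math. Soc.} {\bf 12}, 183--216.
\item Wright, D. L., Stern, H. S. and Cressie, N. (2003). Loss functions for estimation of extrema with an application to disease mapping. {\it Canad. J. Statist.} {\bf 31}, 251--266.
\end{description}

\end{document}
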